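# L-DQN with L-BFGS Memory $m$: A Worst-Case Divergence Threshold at Condition Number $1+\Theta(1/\sqrt m)$

Claude

*Autonomous unpublished manuscript*

## Abstract

The asynchronous limited-memory quasi-Newton method L-DQN has a linear convergence guarantee that assumes accurate Hessian estimates. This work determines when the assumption can be removed, for workers that use standard L-BFGS matrices with memory $m$ on smooth strongly convex losses with condition number $\kappa$. If $\kappa\le 1+1/(5\sqrt m)$, every stepsize in $[2/3,1]$ gives linear convergence over epochs under arbitrary delays. If $\kappa\ge1+7/\sqrt m$ and $m$ is large, then for every constant stepsize there are losses on $\mathbb R^2$ and a schedule with bounded delays on which the iterates diverge geometrically. The same holds for $m=20$ and $\kappa=6$. The examples use many workers, but neither their number nor the delay bound has to grow as the stepsize tends to zero. The full-memory method DAve-QN can diverge for every $\kappa>1$.

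**Keywords:** Quasi-Newton methods · Asynchronous optimization · Lower bounds

## 1 Introduction

In the asynchronous master/worker model, a master updates the decision variable whenever one of $n$ workers reports to it. We consider this model for the problem

$$x^*=\operatorname*{argmin}_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(x),$$

where worker $i$ holds the loss $f_i$. The first-order method DAve-RPG [1] converges globally with a stepsize that does not depend on the delays. Its quasi-Newton counterpart DAve-QN [2] has a local superlinear guarantee.

Can, Soori, Dehnavi and Gürbüzbalaban [3] introduced the limited-memory method L-DQN and gave a global linear convergence theorem for it. The theorem assumes that the estimates $B_i$ satisfy $\epsilon_dB_i\preceq\nabla^2f_i\preceq\epsilon_uB_i$ throughout the run, with $\epsilon_u/\epsilon_d$ below a function of $\kappa$ that never exceeds $1+\sqrt2$. This is a hypothesis on the output of the algorithm, and [3] reports good performance in experiments where it fails. One may therefore hope that the estimates the method actually generates are always good enough, at least for small stepsizes. This is true for a single worker. We show that it is false in the asynchronous setting.

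**Contributions.** We study the recursion analyzed in [3] with standard L-BFGS matrices (see Section 2.2), and assume nothing about their accuracy.

- If $m(\kappa-1)^2\le1/25$, the method converges linearly over epochs for every stepsize in $[2/3,1]$ (Theorem 1).
- If $\big((\kappa+1)^2/4\kappa\big)^{m-5}\ge4\cdot10^4$, every constant stepsize admits a geometrically divergent run in the plane with bounded delays (Theorem 2). This covers $\kappa=6$ with $m=20$, the memory used in most experiments of [3]. The losses and the initialization depend on the stepsize. One number of workers and one delay bound serve all stepsizes in $(0,1]$.
- The same construction makes DAve-QN diverge for every $\kappa>1$.

The largest condition number with an unconditional guarantee is therefore $1+\Theta(m^{-1/2})$, which tends to $1$ as the memory grows.

**Related work.** Eigenvalue bounds for L-BFGS matrices [4, 5, 6] imply that centralized L-BFGS converges on smooth strongly convex problems with a small enough constant stepsize. These bounds deteriorate with $m$, which [3] attributes to looseness. Theorem 2 shows that the worst-case behavior of L-DQN itself deteriorates. Theorem 1 combines the potential of Byrd and Nocedal [7] with the epoch argument of [1, 3].

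Prescribing a rotating trajectory and then fitting a function to it is the approach of Dai [8] and Mascarenhas [9], whose BFGS counterexamples are nonconvex. Recent counterexamples treat BFGS-type methods [10] and DFP [11] with line searches. In [12], prescribed BFGS iterates are realized by a compactly supported perturbation. The Barzilai–Borwein method without safeguards can fail under strong convexity [13]. All of these results concern sequential methods. We know of no earlier example in which L-DQN or DAve-QN diverges with $\kappa$ near $1$.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms. We set $\kappa=L/\mu$ and $\Gamma=(\kappa+1)^2/(4\kappa)$, with $\mu$ and $L$ as in Assumption 1.

## 2 Algorithm

### 2.1 Preliminaries

**BFGS update.** For $B\succ0$ and a pair $(s,y)$ with $s^\top y>0$, the update is

$$B^+=B-\frac{Bss^\top B}{s^\top Bs}+\frac{yy^\top}{s^\top y}.$$

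It satisfies $B^+s=y$, is unchanged when the pair is rescaled, and commutes with rotations. The inverse $H=B^{-1}$ obeys

$$H^+=WHW^\top+\frac{ss^\top}{s^\top y},\qquad W=I-\frac{sy^\top}{s^\top y}.\tag{1}$$

We call a pair *neutral* if $y=s$. In that case $W$ is the orthogonal projection $P$ onto $s^\perp$, and

$$H^+-I=P(H-I)P.\tag{2}$$

**L-BFGS matrix.** With memory $m<\infty$, the matrix is obtained from $\gamma I$ by applying the last $m$ pairs in order, or all pairs if there are fewer. As in [3], $\gamma=\|y\|^2/s^\top y$ for the newest pair. For $m=\infty$, all pairs are applied to the initial matrix.

### 2.2 The L-DQN Method

Worker $i$ holds its last reported point $z_i$, a matrix $B_i$, and the point $p_i$ that it last received.

**Master updates.** For a stepsize $\eta>0$, the master's iterate is

$$x=\Big(\sum_iB_i\Big)^{-1}\sum_i\big(B_iz_i-\eta\nabla f_i(z_i)\big).\tag{3}$$

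Equivalently, $x$ is the zero of $\sum_iF_i$, where

$$F_i(x)=B_i(x-z_i)+\eta\nabla f_i(z_i).$$

Initially $z_i=x^0$, $B_i=B_i^0\succ0$, and the memories are empty. The resulting iterate $x^1$ is sent to every worker.

**Worker updates.** When worker $i$ *reports*, it stores the pair $s=p_i-z_i$, $y=\nabla f_i(p_i)-\nabla f_i(z_i)$, unless $s=0$. It recomputes $B_i$ and sets $z_i\leftarrow p_i$. The master then evaluates (3) and sends the new iterate to this worker only, as its new $p_i$.

The *schedule* is the order of the reports. Its delays are at most $D$ if every worker appears among any $D$ consecutive reports. Let $E_0$ be the first time by which every worker has reported. Let $E_{k+1}$ be the first time by which every worker has reported twice after $E_k$.

For $m=\infty$ and $\eta=1$ this is exactly DAve-QN. For finite $m$, (3) is the recursion analyzed in [3], and the matrices are those whose eigenvalue bounds are quoted there. The pseudocode of [3] caches its rank-two corrections, so it need not reproduce these matrices or (3) once $\gamma$ changes or a pair is discarded. We make no claim about that cached variant.

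## 3 Convergence Analysis

We use a single assumption.

**Assumption 1.** *Each $f_i$ is twice continuously differentiable, and $\mu I\preceq\nabla^2f_i\preceq LI$ everywhere, with $0<\mu\le L$.*

Every pair then has the form $y=\bar Gs$ with $\mu I\preceq\bar G\preceq LI$. Hence $\|y\|^2/s^\top y$ and $s^\top y/\|s\|^2$ lie in $[\mu,L]$. Their ratio is at most $\Gamma$ by the Kantorovich inequality. It follows that

$$\|B^+\|\le\|B\|+L,\qquad\|H^+\|\le\Gamma\|H\|+1/\mu.\tag{4}$$

The proofs of the next two theorems are in the appendix.

**Theorem 1.** *Suppose that Assumption 1 holds, $1\le m<\infty$, $m(\kappa-1)^2\le1/25$ and $\eta\in[2/3,1]$. For all $n$ and $d$, all initial data, and every schedule in which each worker reports infinitely often,*

$$\|x^t-x^*\|\le0.93^{\,k+1}R\qquad\text{for }t\ge E_k.$$

*Here $R$ is the largest distance from $x^*$ to one of the points $z_i,p_i$ at time $E_0$.*

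**Theorem 2.** *Let $\kappa>1$. Suppose that $m=\infty$, or that $m$ is finite and*

$$\left(\frac{(\kappa+1)^2}{4\kappa}\right)^{m-5}\ge4\cdot10^4.\tag{5}$$

*For every $\eta>0$ there exist*

- *integers $n$ and $D$, and a schedule for $n$ workers with delays at most $D$;*
- *$C^\infty$ losses $f_1,\dots,f_n$ on $\mathbb R^2$, all minimized at $0$, that satisfy Assumption 1 with $\mu=\kappa^{-1/2}$ and $L=\kappa^{1/2}$;*
- *a starting point $x^0$,*

*such that the run with $B_i^0=\eta I$ satisfies $\|x^t\|\ge C\lambda^t$ for all $t$, for some $C>0$ and $\lambda>1$.*

*If $m$ is finite, then for any $\bar\eta>0$ the same $n$ and $D$ can be used for all $\eta\in(0,\bar\eta]$.*

By the last statement, choosing a small stepsize as a function of $\kappa$, $m$, $n$ and $D$ does not restore the guarantee.

Let $\kappa_m$ be the supremum of those $\kappa$ for which some constant stepsize gives convergence for all $n$ and $d$, all losses satisfying Assumption 1, all initial data, and all schedules with bounded delays.

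**Corollary 3.** *For all sufficiently large finite $m$,*

$$1+\frac1{5\sqrt m}\le\kappa_m\le1+\frac7{\sqrt m}.$$

*Moreover $\kappa_{20}\le6$, and DAve-QN has a divergent run with bounded delays for every $\kappa>1$.*

Indeed, for $\kappa=1+7/\sqrt m$ we have $(m-5)\ln\Gamma\to49/4>\ln(4\cdot10^4)$. For $\kappa=6$ we have $\Gamma^{15}=(49/24)^{15}>4.4\cdot10^4$.

The construction for Theorem 2 has three parts. First, a zigzag of short steps makes a worker's matrix almost singular, with a gain close to $\Gamma$ per stored pair. Second, workers with such matrices are left along an expanding spiral, and one late report from each rotates its matrix. With suitable orientations, (3) then returns the next point of the spiral. Third, a fixed number of additional workers steer the master on a much smaller scale, so that the algorithm itself generates the zigzags.

## 4 Conclusion

With standard L-BFGS matrices and constant stepsizes, the accuracy hypothesis of [3] can be dropped when $m(\kappa-1)^2$ is small. For large $m$ it cannot be dropped once this quantity exceeds an absolute constant. Our examples use nonquadratic losses, an adversarial schedule and many workers. They do not determine the threshold for a small fixed number of workers, or the exact constant in Corollary 3.

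# Appendix

## A Proof of Theorem 1

We first bound the spectrum of an L-BFGS matrix. Let

$$\Psi(A)=\operatorname{tr}A-\ln\det A-d=\sum_j(\lambda_j-1-\ln\lambda_j),$$

where the $\lambda_j$ are the eigenvalues of $A$. We follow $A=B/\gamma$ through the at most $m$ updates, starting from $\Psi(I)=0$. For one update, put

$$a=\frac{s^\top As}{\|s\|^2},\qquad b=\frac{\|y\|^2}{\gamma\,s^\top y},\qquad b'=\frac{s^\top y}{\gamma\|s\|^2}.$$

The determinant is multiplied by $b'/a$. The trace increases by $b-\|As\|^2/s^\top As\le b-a$. Since $\ln a-a\le-1$, $b\in[1/\kappa,\kappa]$ and $b/b'\le\Gamma$, we get

$$\Psi(A^+)-\Psi(A)\le(b-1-\ln b)+\ln\frac b{b'}\le\frac{(\kappa-1)^2}2+\frac{(\kappa-1)^2}4.$$

Thus $\Psi(B/\gamma)\le0.03$. The function $\lambda-1-\ln\lambda$ is nonnegative, and it exceeds $0.03$ outside $[0.77,1.27]$. Hence $0.77\gamma I\preceq B\preceq1.27\gamma I$.

If $x^1=x^0$, then $x^0=x^*$ and nothing moves. Otherwise every worker has stored a pair by time $E_0$, so from then on the bound applies to each $B_i$ with its own $\gamma_i$.

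Write $\nabla f_i(z_i)-\nabla f_i(x^*)=\bar G_i(z_i-x^*)$, with $\bar G_i$ an averaged Hessian. Since $\sum_i\nabla f_i(x^*)=0$, equation (3) gives

$$\Big(\sum_iB_i\Big)(x-x^*)=\sum_i(B_i-\eta\bar G_i)(z_i-x^*).$$

As $\kappa\le6/5$, the eigenvalues of $\bar G_i/\gamma_i$ lie in $[5/6,6/5]$. For $\eta\in[2/3,1]$ this yields $\|B_i-\eta\bar G_i\|\le0.715\gamma_i$. Therefore

$$\|x-x^*\|\le\frac{0.715}{0.77}\max_i\|z_i-x^*\|\le0.93\max_i\|z_i-x^*\|.$$

After $E_0$, the largest distance from $x^*$ to the points $z_i,p_i$ is thus nonincreasing. It shrinks by a factor $0.93$ once every worker has reported twice more. This proves the theorem. ∎

## B Proof of Theorem 2

We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathrm i$ for the imaginary unit. Let $f_0(x)=|x|^2/2$. A function is *admissible* if it is $C^\infty$ and its Hessian lies between $\mu I$ and $LI$. Note that $\mu<1<L$.

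Fix $\bar\eta\ge\eta$, and fix an integer $k$ with $\Gamma^k\ge4\cdot10^4$ and $k+5\le m$. Put

$$K=k+5,\qquad S_0=3\cdot10^4,\qquad h=41(K+1)+4.$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(-1,1)$, and equal to $1$ near $0$. The *tilt by $v$* on the disc with center $p$ and radius $R$ is the function $\chi(|x-p|/R)\,v^\top(x-p)$. Its gradient at $p$ is $v$, and its Hessian is $O(|v|/R)$.

For $S\ge0$ and $|u|=1$, let $B(S,u)$ have eigenvalue $1$ along $u$ and $1/(1+S)$ along $u^\perp$. In complex notation,

$$B(S,u)v=\Big(1-\frac\beta2\Big)v+\frac\beta2u^2\bar v,\qquad\beta=\frac S{1+S}.\tag{6}$$

### B.1 Almost singular matrices

**Lemma 4.** *Let $0\le S\le S_0$, $|u|=1$ and $\varphi\in\mathbb R$. There are a function $\phi$ supported in the unit disc, with $f_0+\phi$ admissible, and points $\xi_0,\dots,\xi_K$ in that disc, with the following property. The $K$ pairs of $f_0+\phi$ between consecutive points are nonzero. Applied to any positive definite matrix, they give $B(S,u)$ after $K-1$ updates and $B(S\cos^2\varphi,ue^{\mathrm i\varphi})$ after $K$ updates.*

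*Proof.* By rotation and rescaling, it suffices to treat one $u$ and any disc centered at $0$.

Choose $1<q<\sqrt\kappa$ so that $g=(1+q^2)^2/(4q^2)$ satisfies $g^k>1+S_0$. For odd $j$ let $a_j=(1,q)/\sqrt{1+q^2}$ and $Q_j=\operatorname{diag}(q,1/q)$. For even $j$ let $a_j=(q,1)/\sqrt{1+q^2}$ and $Q_j=\operatorname{diag}(1/q,q)$. Then $Q_ja_j=a_{j+1}$ and $(a_j^\top a_{j+1})^2=1/g$. Define

$$\phi_1(x)=\frac12\sum_{j=1}^k\chi\Big(\frac{\ln|x|}{\ell}-2j\Big)\,x^\top(Q_j-I)x.$$

The summands are supported on disjoint annuli. On the $j$th annulus, the Hessian of $f_0+\phi_1$ is a convex combination of $I$ and $Q_j$, plus $O(1/\ell)$. So for large $\ell$, the function $f_0+\tau\phi_1$ is admissible for every $\tau\in[0,1]$.

Take $u=a_{k+1}$ and the points

$$\xi_0=(1,1),\quad\xi_1=(1,0),\quad\xi_2=0,\quad\xi_{j+2}=e^{2j\ell}a_j\quad(1\le j\le k+1),$$

$$\xi_{k+4}=\xi_{k+3}+u,\qquad\xi_{k+5}=\xi_{k+4}+ue^{\mathrm i\varphi}.$$

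The first two pairs are neutral and orthogonal. By (2), they turn any matrix into $I$.

Let $H_\tau$ be the inverse matrix after $k+3$ pairs. Let $w\perp u$ be a unit vector, and put $S(\tau)=w^\top H_\tau w-1$. The last two pairs are neutral. By (2), they give $B(S(\tau),u)$ and then $B(S(\tau)\cos^2\varphi,ue^{\mathrm i\varphi})$ whenever $S(\tau)\ge0$. The function $S(\tau)$ is continuous and $S(0)=0$. It remains to show that $S(1)>S_0$, since we can then take $\phi=\tau\phi_1$ with $S(\tau)=S$.

Let $\tau=1$ and $\ell\to\infty$. After rescaling, pairs $3,\dots,k+3$ converge to

$$(a_1,a_2),\ \dots,\ (a_k,a_{k+1}),\ (u,u).$$

For the pair $(a_j,a_{j+1})$, the matrix $W$ in (1) maps $a_j^\perp$ onto $a_{j+1}^\perp$ and multiplies squared lengths there by $g$. For the pair $(u,u)$ it fixes $w$. Hence the limit of $H_1$ is $\succeq g^kww^\top$, and $S(1)>S_0$ for large $\ell$. ∎

### B.2 A balanced spiral

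We define $r$ angles, depending on $\eta$.

- If $\eta<1/20$, let $r=41$, $\theta_1=2\pi/3$ and $\theta_2=\dots=\theta_{41}=\pi/6$.
- If $\eta\ge1/20$, let $r=2$ and $\theta_1=\theta_2=\theta$, where $\theta\in[\pi/6,\pi)$ solves $\theta\cot\theta=1-2\eta$. A solution exists because $(\pi/6)\cot(\pi/6)>0.9$.

For a large integer $N$, put $M=44N/\sum_a\theta_a$ and $N_a=M\theta_a$. The $N_a$ are integers with sum $44N$, the largest is $N_1$, and $M/N$ lies between positive absolute constants.

Given $\alpha>0$, put $\zeta=e^{(\alpha+\mathrm i)/M}$. Given $S$, unit vectors $u_a$ and angles $\varphi_a$, put

$$B_{a,l}=\begin{cases}B(S,\ u_ae^{-\mathrm il/M}),&0\le l<N_a,\\ B(S\cos^2\varphi_a,\ u_ae^{\mathrm i\varphi_a}e^{-\mathrm il/M}),&N_a\le l<2N_a,\end{cases}$$

and $\nu_{a,l}=B_{a,l}(1-\zeta^{-l})+\eta\zeta^{-l}$.

**Lemma 5.** *There is $\alpha\in(0,1]$, depending only on $\bar\eta$, such that the following holds for all large $N$, uniformly in $\eta\in(0,\bar\eta]$. One can choose $S\in[0,S_0]$, $u_a$ and $\varphi_a$ so that*

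$$\sum_{a=1}^r\sum_{l=0}^{2N_a-1}\nu_{a,l}+h\eta+h\big(1-\zeta^{-1}+\eta\zeta^{-1}\big)=0.\tag{7}$$

*Proof.* Using (6), write the left side as $Y+Z$, where $Y$ collects the terms that contain some $u_a^2$. A common rotation of the $u_a$ rotates $Y$ and leaves $Z$ fixed. It is therefore enough to achieve $|Y|=|Z|$. Since $Y=0$ at $S=0$, it suffices by continuity to have $|Y|>|Z|$ at $S=S_0$.

The quantities $2Y/M$ and $2Z/M$ are Riemann sums, up to $O(1/M)$. Their integrands are Lipschitz in the variable of integration and in $\alpha\in[0,1]$, uniformly for $\eta\le\bar\eta$. So it suffices to prove the inequality for the integrals at $\alpha=0$, with an absolute positive margin.

First replace $\beta$ by $1$ in (6). An index $a$ with data $\theta,u,\varphi$ and $\omega=e^{-\mathrm i\theta}$ then contributes

$$Z_a=\int_0^{2\theta}\big(1+(2\eta-1)e^{-\mathrm it}\big)dt=2\theta+2(2\eta-1)\omega\sin\theta$$

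and

$$Y_a=u^2\Big(\int_0^\theta+\,e^{2\mathrm i\varphi}\!\int_\theta^{2\theta}\Big)(e^{-2\mathrm it}-e^{-\mathrm it})\,dt=\frac{\mathrm i}2u^2(\omega-1)^2\big(1+e^{2\mathrm i\varphi}\omega(\omega+2)\big).$$

We have $\int_0^{2\theta}|1-e^{-\mathrm it}|\,dt=4(1-\cos\theta)$. Restoring the true values of $\beta$ therefore changes each contribution by at most $4(1-\cos\theta)/(1+S_0\cos^2\varphi)$.

Choose the $u_a$ so that all $Y_a$ are nonnegative reals. It now suffices to prove, with an absolute margin, that

$$\Big|\sum_aZ_a\Big|<\sum_a(1-\cos\theta_a)\,G(\theta_a),\tag{8}$$

where

$$G(\theta)=\big|1+e^{2\mathrm i\varphi}\omega(\omega+2)\big|-\frac8{1+S_0\cos^2\varphi}.$$

Write $\omega(\omega+2)=\varrho e^{-\mathrm i\psi}$, with $\varrho=\sqrt{5+4\cos\theta}$ and $\theta\le\psi\le\theta+\pi/6$. Its imaginary part is $-2\sin\theta(1+\cos\theta)\le0$, so $\psi\le\pi$. Choose $2\varphi=\min\{\psi,5\pi/6\}$.

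The first term of $G$ equals $1+\varrho$ for $\theta\le2\pi/3$, and it is always at least $(1+\varrho)\cos(\pi/12)$. Also $\cos^2\varphi\ge1/15$ in general, and $\cos^2\varphi\ge1/4$ for $\theta\le\pi/2$. Consequently

$$1+\varrho-G(\theta)\le\begin{cases}0.00107,&\pi/6\le\theta\le\pi/2,\\0.004,&\pi/2<\theta\le2\pi/3,\\0.1,&2\pi/3<\theta<\pi.\end{cases}\tag{9}$$

*Case $\eta\ge1/20$.* The equation for $\theta$ gives

$$|Z_a|=2\theta\sin\theta=(1-\cos\theta)\,2\theta\cot(\theta/2).$$

So we need $\delta(\theta):=1+\varrho-2\theta\cot(\theta/2)$ to exceed the bounds in (9). With $T=\tan(\theta/2)$ we have $\varrho^2=1+8/(1+T^2)$ and $T\delta=T(1+\varrho)-4\arctan T$. Differentiation gives

$$\frac{d(T\delta)}{dT}=\frac{\big(4-(\varrho-1)^2\big)^2}{8\varrho}.$$

This increases with $T$, because $\varrho$ decreases from $3$ to $1$. Thus $T\delta$ is convex in $T$ and vanishes at $0$, so $\delta$ is increasing. Finally,

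$$\delta(\pi/6)=1+\sqrt{5+2\sqrt3}-\tfrac\pi3(2+\sqrt3)>0.00111,$$

while $\delta(\pi/2)=1+\sqrt5-\pi>0.09$ and $\delta(2\pi/3)>0.3$. This proves (8).

*Case $\eta<1/20$.* Here

$$\sum_aZ_a=\frac{44\pi}3-(1-2\eta)\,\frac{39\sqrt3-43\,\mathrm i}2.$$

Its modulus is convex in $\eta$, and it is less than $24.91$ at both $\eta=0$ and $\eta=1/20$. By (9), the right side of (8) is at least

$$40\Big(1-\frac{\sqrt3}2\Big)\Big(0.996+\sqrt{5+2\sqrt3}\Big)+\frac32\big(0.996+\sqrt3\big)>25.\qquad∎$$

### B.3 Workers and losses

Take the data of Lemma 5, and put $c_j=\zeta^j$ and $\varepsilon=M^{-5/2}$. The run consists of stages $j=0,1,\dots$, and the iterates of stage $j$ will be $c_j(1+O(1/M))$.

From now on, implied constants depend only on $\kappa$, $m$ and $\bar\eta$, and also on $\eta$ if $m=\infty$. They do not depend on $N$ or $j$. We take $N$ sufficiently large.

There are $n=88N+2h$ workers, of two kinds.

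- *Carriers.* Class $a$ has $2N_a$ carriers, numbered $l=1,\dots,2N_a$. Carrier $l$ is *placed* in the stages $l,\,l+2N_a,\,l+4N_a,\dots$ Before stage $l$ it is *waiting*. Afterwards, its *age* in stage $j$ is $j-j'$, where $j'\le j$ is its latest placement.
- *Helpers.* There are two teams of $h$ helpers, numbered $0$ and $1$. In stage $j$, team $j\bmod2$ *moves* and the other team *steers*.

Each loss is $f_0$ plus modifications on disjoint discs. These are of three types.

1. Let $\phi_a$ and $\xi_{a,l}$ be given by Lemma 4 for $S,u_a,\varphi_a$. For each stage $j$ in which a carrier of class $a$ is placed, its loss contains the term
$$\varepsilon^2|c_j|^2\,\phi_a\big((x-c_j)/(\varepsilon c_j)\big).$$
Its pairs along the points $c_j(1+\varepsilon\xi_{a,l})$ are those of Lemma 4 multiplied by $\varepsilon c_j$.
2. The loss of a helper receives tilts during the run. Each is on a disc of radius at most $\varepsilon|c_j|$ near some $c_j$. The disc contains no point at which this helper has already evaluated its gradient, so the tilt does not change the past of the run.
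3. The loss of worker $i$ has a tilt by a vector $v_i$ on a *starting disc* centered at $x^0$. This disc contains neither $0$ nor any of the points $c_j(1+O(1/M))$ that occur below. It is chosen in Section B.6.

All losses will be admissible. The small radii in types 1 and 2 then give

$$|\nabla f_i(x)-x|\le2L\varepsilon|x|\qquad\text{outside the starting disc.}\tag{10}$$

**Matrix bounds.** Every $B_i$ is $O(1)$, and $B_i^{-1}=O(1)$ once worker $i$ has reported. For finite $m$ this follows from (4), which also bounds the intermediate matrices of the L-BFGS recursion. For $m=\infty$ it again follows from (4). In the schedule below, each matrix is a bounded number of updates away from $\eta I$, from some $B(S,u)$, or from a matrix within $M^{-1/2}$ of $I$.

All carriers of class 2 report at the start of stage 0. From then on, $(\sum_iB_i)^{-1}=O(1/M)$.

**Nominal values.** In stage $j\ge1$ we assign the following nominal value to $F_i(c_j)$.

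| Worker | Nominal value |
|---|---|
| carrier of class $a$ and age $l$ | $c_j\nu_{a,l}$ |
| moving helper | $\eta c_j$ |
| steering helper | $c_j-c_{j-1}+\eta c_{j-1}$ |
| waiting carrier | the actual value $F_i(c_j)$ |

For $j\ge2N_1$ no carrier waits, and the nominal values sum to zero by (7). In Section B.6 we choose the $v_i$, with $\eta v_i=O(1)$, so that they sum to zero for every $j\ge1$.

The *error* $e_i$ is $F_i(c_j)$ minus its nominal value. At any moment in stage $j$, the master's iterate satisfies

$$|x-c_j|=O\Big(\frac1M\sum_i|e_i|\Big).\tag{11}$$

### B.4 Steering the master

In this section and the next, fix $j\ge1$. Write $c=c_j$ and $\Delta=c_j-c_{j-1}$, and measure lengths in units of $|c_j|$. Then $|\Delta|=\Theta(1/M)$.

A helper with state $z,p,B$ and loss $f$ is *armed for stage $j$* if the following hold, with $s=p-z$.

- (A1) The points $z$ and $p$ are within $M^{-2}$ of $c_{j-1}$, and $\|B-I\|\le M^{-1/2}$.
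- (A2) We have $0<|s|\le2\varepsilon$, and the angle between $s$ and $\Delta$ is at most $M^{-1/2}$.
- (A3) We have $\nabla f(z)=z$. On the disc with center $p$ and radius $|s|/4$, the loss is unmodified and its gradient has never been evaluated.

An armed helper has error $O(M^{-3/2})$. Its next report hardly moves $z$. However, the report changes $B$, which acts on the much longer vector $x-z$.

**Lemma 6.** *Let $X=c+O(\varepsilon)$ and $\Phi=\Delta+\eta c_{j-1}+O(M^{-3/2})$. For an armed helper, there is a tilt on the disc in (A3) that keeps its loss admissible and gives $F(X)=\Phi$ after its next report. Its error remains $O(M^{-3/2})$.*

*Proof.* For $|y-s|\le|s|/2$, let $B^+(y)$ be the helper's matrix after it stores $(s,y)$. On this set, $B^+(y)$ is continuous and $O(1)$, and $B^+(y)s=y$.

Put $\ell=|\Delta|/|s|$. By (A1) and (A2),

$$X-p=\ell s+b,\qquad\Phi=\ell s+\eta z+b',\qquad b,b'=O(M^{-3/2}).$$

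After a report with the pair $(s,y)$, we have $F(X)=\ell y+B^+(y)b+\eta(z+y)$. So $F(X)=\Phi$ is equivalent to

$$y=s+\ell^{-1}\big(b'-B^+(y)b-\eta y\big).$$

The right side is within $O(M^{-1/2})|s|$ of $s$. By Brouwer's theorem there is a solution $y$, and it satisfies $|y-s|=O(M^{-1/2})|s|$.

The tilt by $y-s$ produces this pair. Its Hessian is $O(M^{-1/2})$, so the loss stays admissible. Finally, $F(c)=\Phi+O(\varepsilon)$, which bounds the error. ∎

### B.5 One stage

We maintain the following conditions at the start of stage $j$.

- (a) Carriers not yet placed are as stage 0 left them. Each has $p=c_0$, and either has $z=c_0$ or has never reported.
- (b) Consider a carrier of class $a$ last placed in stage $j'<j$. It left that stage having reported the points $c_{j'}(1+\varepsilon\xi_{a,l})$, $0\le l\le K-1$, in succession, and holding $p=c_{j'}(1+\varepsilon\xi_{a,K})$. If $j-j'\le N_a$, it has not reported since. Otherwise it has reported exactly once since, and $|p|\le2$.
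- (c) The steering helpers are armed. For each moving helper, $z$ and $p$ are within $M^{-2}$ of $\{c_{j-2},c_{j-1}\}$.
- (d) All points received so far by helpers, and all discs of type 2, lie in $\{|x|\le(1+M^{-3/2})|c_{j-1}|\}$.

These conditions contain no implied constants, and a stage has a bounded number of reports. The constants below therefore do not accumulate from stage to stage.

The *movers* are the moving helpers and the $r$ carriers to be placed in this stage. A *round* of a set of workers is one report by each of them.

**Step 1: rotate the old matrices.** In each class, the carrier of age $N_a$, if there is one, reports once. By (b) and Lemma 4, every carrier of age $l\ge1$ now has exactly the matrix $B_{a,l}$ rotated through the angle $j/M$. Its point $z$ is within $\varepsilon$ of $c_{j-l}$, so its error is $O(\varepsilon)$. The total error of the non-movers is now $O(M^{-3/2})$.

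By (10), a mover with $|z|=O(1)$ outside the starting disc has error

$$O(|z-c|+\varepsilon).\tag{12}$$

A mover that has never reported has error $\eta v_i=O(1)$. Hence the total error is $O(1)$ throughout Step 1. By (11), its iterates are $c+O(1/M)$.

**Step 2: bring in the carriers.** The $r$ moving carriers make two rounds. The total error stays $O(1)$, so these iterates are also $c+O(1/M)$. Using (c), every mover now has $z,p=c+O(1/M)$.

**Step 3: settle.** All movers make four rounds. By (11) and (12), the iterates of the first two rounds are $c+O(M^{-2})$. The total error is then $O(M^{-3/2})$, so the iterates of the last two rounds are $c+O(\varepsilon)$. Every mover now has $z,p=c+O(\varepsilon)$.

The remaining reports are made by movers or through Lemma 6. So for the rest of the stage, the total error stays $O(M^{-3/2})$ and every iterate is $c+O(\varepsilon)$.

We can now use one armed helper to set the iterate exactly to any prescribed $X=c+O(\varepsilon)$. Let $\Phi$ be minus the sum of $F_i(X)$ over all other workers. The nominal values sum to zero and $n\varepsilon=O(M^{-3/2})$, so $\Phi$ meets the hypothesis of Lemma 6. After the helper reports, $\sum_iF_i(X)=0$.

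We can also make a given mover *receive* exactly $X$. The function $F_i$ that the mover will have after its next report is already determined by its state and its loss. We use that function in the definition of $\Phi$, let the helper report, and then let the mover report.

**Step 4: write the zigzags.** For each class $a$, we make the moving carrier receive the points $c(1+\varepsilon\xi_{a,l})$, $l=0,\dots,K$, in order. This uses $r(K+1)\le h-4$ armed helpers and establishes (b) for these carriers.

**Step 5: arm the moving team.** Let $w$ be the unit vector along $c_{j+1}-c_j$. The moving helpers received at most $4h$ points in Step 3. So one of the $4h+1$ points $c+l\varepsilon w$, $0\le l\le4h$, is at distance at least $\varepsilon/2$ from all of them. Call it $X_4$, and put

$$X_3=X_4-\varepsilon w,\qquad X_2=X_3-\varepsilon w,\qquad X_1=X_2-\mathrm i\varepsilon w.\tag{13}$$

For $l=1,\dots,4$, we set the iterate to $X_l$ with an armed helper and then let the moving team make one round.

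Each moving helper has $F_i(X_l)=\eta c+O(\varepsilon)$ both before and after its report. Thus $\sum_iF_i(X_l)=O(\varepsilon)$ during the round, and each helper receives a point

$$p^{(l)}=X_l+O(\varepsilon/M).\tag{14}$$

It ends with $z=p^{(3)}$ and $p=p^{(4)}$. We check that it is armed for stage $j+1$.

By (d), its older points and its discs of type 2 are at distance at least $\alpha/(2M)$ from $c$. So its loss equals $f_0$ near $c$. Together with the choice of $X_4$, (13) and (14), this gives (A3). Equations (13) and (14) also give (A2) and the first part of (A1).

Its last two pairs are neutral, with steps $p^{(2)}-p^{(1)}$ and $p^{(3)}-p^{(2)}$. These steps are orthogonal up to an angle $O(1/M)$. By (2) and the matrix bounds, $\|B-I\|=O(1/M)$. This completes (A1).

Helpers receive points only in Steps 3–5, where all iterates are $c+O(M^{-2})$. The steering helpers receive only points $c+O(\varepsilon)$. The carriers in Step 1 receive points $c+O(1/M)$. Hence (a)–(d) hold for stage $j+1$.

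### B.6 Starting the run

We will take $x^0$ on the negative real axis. Since $B_i^0=\eta I$ and $\nabla f_i(x^0)=x^0+v_i$, a worker that has not reported has

$$F_i(x)=\eta(x+v_i).$$

Select four helpers of team 1 as *starters*. We set $v_i=0$ for every worker other than the starters and the carriers of class 1. The remaining $v_i$ will be chosen so that $x^1=c_0=1$.

**Stage 0.** First, every worker other than the starters and the carriers of class 1 reports once. Each has $F_i(c_0)=\eta c_0$ before and after its report, so the iterate stays at $c_0$.

Let $A$ be the sum of the carriers' matrices at this moment. The pairs just stored are neutral and horizontal, so $A$ depends neither on $|x^0|$ nor on the remaining $v_i$. Also $A=O(M)$ and $A^{-1}=O(1/M)$.

Let $w$ be the unit vector along $c_1-c_0$. Put $X_0=c_0$ and $X_4=c_0+\varepsilon w$, and define $X_1,X_2,X_3$ by (13). Give the $l$th starter the vector $v_i$ determined by

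$$\eta v_i=A(X_l-X_{l-1}).$$

For $l=1,\dots,4$, the $l$th starter reports, and then team 0 makes one round.

The report of a starter changes $\sum_iF_i(c_0)$ by $-\eta v_i$. So from the $l$th such report to the end of the following round,

$$\sum_iF_i(c_0)=-A(X_l-c_0)+O(\varepsilon),\qquad\sum_iB_i=A+O(1).$$

Thus $\sum_iF_i(X_l)=O(\varepsilon)$, and (14) holds. As in Step 5, team 0 is armed for stage 1. Conditions (a)–(d) hold for $j=1$.

**The vectors of class 1.** Put $V_0=\eta nc_0+A(X_4-c_0)$. For $1\le j\le2N_1$, let $V_j$ be the sum of the nominal values in stage $j$, with the terms $\eta v_i$ of the waiting carriers omitted. By (7), $V_{2N_1}=0$. Give carrier $l$ of class 1 the vector $v_i$ determined by

$$\eta v_i=V_l-V_{l-1}.$$

The terms $\eta v_i$ of the carriers $l>j$ then sum to $-V_j$. For $j=0$ this says that $x^1=c_0$. For $j\ge1$ it says that the nominal values sum to zero.

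To bound these vectors, compare $V_l$ with $V_{l-1}$, matching terms of equal age and matching waiting carriers. For $l\le2N_1$ we have $|c_l|=O(1)$ and $|c_l-c_{l-1}|=O(1/M)$. Each of the $O(M)$ matched terms changes by $O(1/M)$. There are boundedly many other terms, each $O(1)$. Hence $\eta v_i=O(1)$.

**The starting disc.** The closed set $\Sigma=\{e^{(\alpha+\mathrm i)t}:t\in\mathbb R\}\cup\{0\}$ has positive distance $\sigma$ from $-1$. It is invariant under multiplication by $e^{2\pi\alpha}$. Take $x^0=-e^{2\pi\alpha J}$ for a large integer $J$, and give the starting disc the radius $\sigma|x^0|/2$.

Every point $x$ of this disc is nonzero and has distance at least $\sigma|x|/4$ from $\Sigma$. For large $N$, independently of $J$, the disc therefore avoids all iterates $x^t$ with $t\ge1$ and all other discs. The $v_i$ do not depend on $J$, so their tilts keep the losses admissible once $J$ is large.

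### B.7 Completion of the proof

The induction defines the entire run. For each worker, the modifications have disjoint, locally finite supports that avoid $0$. The resulting losses are therefore admissible and minimized at $0$, and the constructed run is a run of the algorithm on these fixed losses.

Stage 0 has $O(N)$ reports, and each later stage has $O(1)$. Every worker reports in any $2N_1+1$ consecutive stages. So the delays are at most $D=O(N)$.

The iterates of stage $j$ have modulus at least $\frac12e^{\alpha j/M}$. This gives $\|x^t\|\ge C\lambda^t$ with $C>0$ and $\lambda>1$.

For finite $m$, all requirements on $N$ are uniform in $\eta\in(0,\bar\eta]$. One choice of $N$, and hence of $n=88N+2h$ and $D$, serves all these stepsizes. ∎
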